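# ADDITIVE ROW COMPLEXITY OF REUSABLE GAUSSIAN AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sealed Gaussian sketch certifies one committed coreset residual to relative accuracy $\varepsilon$ with about $\varepsilon^{-2}$ rows. If the selector revises its coreset after each certificate, the standard remedies multiply this cost by the number $T$ of rounds or by the rank $r$ of the residual span. We show that neither multiplication is needed. Up to logarithmic factors, the optimal number of rows is

$$\varepsilon^{-2}+\min\{r,\sqrt T/\varepsilon\}.$$

The auditor splits its rows into a chain of blocks and learns the discrepancy between each adjacent pair. The bound on the number of corrections halves along the chain, so with high probability the last block checks every reply without influencing any. For bounded rank, the auditor is deterministic and its first block may be the public selection sketch. For unrestricted rank, the result improves the best bound known to us, $\widetilde O(\sqrt T/\varepsilon+\varepsilon^{-4})$, to the optimal $\widetilde O(\sqrt T/\varepsilon+\varepsilon^{-2})$. In particular, $\varepsilon^{-2}$ adaptive revisions cost the same as a single audit, up to logarithms.

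## 1 INTRODUCTION

A precomputed table of projected gradients allows candidate coresets to be evaluated without another gradient pass. Each published evaluation, however, says something about the projection, and the next candidate may exploit it. The number of rows needed to withstand this feedback determines how wide the table must be.

*Post-Selection Certification of Gradient Coresets* (Anonymous, 2027), henceforth PSC, contains two kinds of row count. Its exact law for least-squares reweighting over $k$ directions has relative standard deviation $O(m^{-1/2})$ once the sketch has $m\ge2k$ rows. At fixed confidence, the corrected certificate therefore needs $O(k+\varepsilon^{-2})$ rows: the complexity of the fit is *added* to the cost of accuracy. For arbitrary repeated selection, PSC offers a uniform embedding with about $r\varepsilon^{-2}$ rows, or a bank of single-use blocks with about $T\varepsilon^{-2}$ rows. Here the complexity *multiplies* the cost of accuracy.

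Is additivity special to least squares, whose bias has a formula, or is it available against every interactive selector?

It is available against every selector. The bias of one sketch can be learned from its disagreement with a second sketch. Doing so exposes the second sketch, but by less than the first was exposed. After logarithmically many such steps no exposure remains.

We prove an upper bound in terms of rank, an upper bound in terms of rounds, and a lower bound that matches their minimum. The two upper bounds are the main contribution. The $\sqrt T/\varepsilon$ barrier is due to Cohen & Stemmer (2026). We include a short proof of the finite-rank form needed here.

## 2 Residuals, replies, and what each party sees

Let $\mathcal L\subseteq\mathbb R^d$ be a fixed subspace of dimension $r\ge1$ containing every feasible residual $g_{\mathcal V}-G_Sw$. The audit matrix $Q$ has $m$ independent isotropic Gaussian rows. It is independent of $\mathcal L$ and of the selector's private randomness.

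In round $t=1,\dots,T$, the selector commits $v_t\in\mathcal L$. It may use exact gradients, unlimited computation, and all earlier replies. The auditor observes only $Qv_t$, which can be formed from the stored table, and returns an estimate $A_t$ of $R_t=\|v_t\|^2$. The auditor may randomize and keep state.

**Accuracy and certificates.** An auditor is *$(\varepsilon,\delta)$-accurate* if, for every selector,

$$\mathbb P\{|A_t-R_t|\le\varepsilon R_t\text{ for all }t\le T\}\ge1-\delta. \tag{1}$$

The endpoints $A_t/(1-\varepsilon)$ are then simultaneous upper certificates. Any stopping rule, and any later choice among the audited coresets, remains covered.

Throughout, $0<\varepsilon\le1/2$, $0<\delta<1$, and

$$\ell=\log(7T/\delta).$$

## 3 A chain of blocks that correct one another

### 3.1 Learning the discrepancy between adjacent blocks

Split the rows into blocks $Q_0,\dots,Q_J$, where $J\ge1$. Each block has an even number $p$ of rows, scaled to have iid $N(0,1/p)$ entries. Thus $m=(J+1)p$. Put

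$$\theta=80\sqrt{\ell/p},\qquad \gamma=3J\theta,\qquad N_j=2^{J-j}.$$

*Link* $j\in\{1,\dots,J\}$ compares blocks $j-1$ and $j$. It stores a symmetric $p\times p$ matrix $D_j$, initially zero. In round $t$, let $z=Q_0v_t$. If $z=0$, set $\widehat R_t=0$. Otherwise proceed as follows.

1. Let $c_t$ be the integer power of two with $c_t\le\|z\|^2<2c_t$.
2. For each link, compute the unexplained discrepancy
$$e_j=\|Q_{j-1}v_t\|^2-\|Q_jv_t\|^2-z^\top D_jz.$$
While $|e_j|>\theta c_t$, perform the *update*
$$D_j\leftarrow D_j+\frac{\theta}{4c_t}\operatorname{sign}(e_j)\,zz^\top$$
and recompute $e_j$.
3. Set $\widehat R_t=z^\top\big(I-\sum_jD_j\big)z$.

An update reduces $|e_j|$ by an amount in $[\theta c_t/4,\theta c_t)$, so each loop terminates. Telescoping gives

$$\widehat R_t=\|Q_Jv_t\|^2+\sum_{j=1}^Je_j,\qquad |e_j|\le\theta c_t. \tag{2}$$

The estimate is therefore always close to the reading of the last block. Yet it is computed from the first block, and the others affect it only through the rounds and signs of the updates.

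### 3.2 Rank adds to the cost of accuracy

**Theorem 3.1 (A public sketch with sealed corrections).** *Suppose $2^{J-1}\ge r^2$, $p\ge64r$, and $\gamma\le1/2$. Reveal $Q_0$ at the outset. After each round, reveal $A_t=\widehat R_t$ and all the matrices $D_j$. For every selector, with probability at least $1-\delta$,*

$$|A_t-R_t|\le\gamma R_t\quad\text{for all }t\le T,$$

*and link $j$ makes fewer than $N_j$ updates in total. Consequently, (1) is attained with*

$$m=O\big(r\log(2r)+\varepsilon^{-2}\ell\log^3(2r)\big). \tag{3}$$

The number of rounds enters only through $\ell$. With $p$ proportional to $r$, the raw visible sketch distorts some residuals by a constant factor, and the selector can find them. The corrected value is nevertheless accurate to $\widetilde O(p^{-1/2})$ on every residual submitted.

**Why the update bounds halve.** Each update of link $j$ raises a quadratic potential by more than $\theta^2/8$. If $x$ nats suffice to describe how its two blocks influenced the interaction, that potential is $O(x/p)$. The link therefore makes $O(x/(p\theta^2))$ updates.

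For $j\ge2$, those two blocks act only through links $j-1,j,j+1$, and each of their updates takes at most $\ell$ nats to describe. Taking $p\theta^2$ to be a large multiple of $\ell$ allows the bounds $N_j$ to decrease geometrically. Since $N_J=1$, the last link never updates. The interaction then coincides with one that is independent of $Q_J$, and fixed-vector concentration applies in (2).

### 3.3 Reuse without a rank bound

When the rank exceeds the block size, a public $Q_0$ would expose its kernel. We therefore keep all blocks and all $D_j$ sealed, and perturb the replies.

**Theorem 3.2 (Rank-independent reuse).** *Suppose $p\ge96\cdot2^J\ell$ and $\gamma\le1/2$. Reveal only*

$$A_t=\widehat R_t\,e^{\sigma\xi_t},\qquad \sigma=2\gamma\sqrt{\frac{T}{2^J\ell}},$$

*where the $\xi_t$ are independent standard normals. For every rank and every selector, with probability at least $1-\delta$, all rounds satisfy*

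$$|\widehat R_t-R_t|\le\gamma R_t,\qquad e^{-w}R_t\le A_t\le e^wR_t,\qquad w=\gamma\Big(2+\sqrt{8T/2^J}\Big).$$

*Consequently, with $L=\lceil\log_2(2T)\rceil$, (1) is attained with*

$$m=O\big(\ell L^3\varepsilon^{-2}+\ell L^2\sqrt T/\varepsilon\big). \tag{4}$$

**Where the square root comes from.** Ignoring logarithms, the internal estimates have relative error $p^{-1/2}$. A reply with noise of size $\varepsilon$ then differs by about $1/(p\varepsilon^2)$ nats from a noisy exact answer, which says nothing about $Q$. The chain tolerates an exposure of order $p$ nats. This permits $T\approx\varepsilon^2p^2$ rounds.

## 4 The limits of reuse

**Proposition 4.1 (Lower bound).** *There is an absolute constant $c>0$ such that, for $\varepsilon\le1/240$ and $\delta\le1/16$, every $(\varepsilon,\delta)$-accurate auditor in the model of Section 2 has*

$$m\ge c\big(\varepsilon^{-2}+\min\{r,\sqrt T/\varepsilon\}\big).$$

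Using the better of (3) and (4) gives the following characterization.

**Corollary 4.2 (Row complexity of adaptive certification).** *In the same parameter range, the least possible number of Gaussian rows is*

$$\widetilde\Theta\big(\varepsilon^{-2}+\min\{r,\sqrt T/\varepsilon\}\big).$$

*The upper and lower bounds differ by a factor $O(\ell\log^3(2rT))$.*

Table 1: **Rows sufficient for $T$ adaptively revised residuals.** Logarithmic factors are omitted.

| Method | Row scale |
|---|---|
| Single-use blocks (PSC, Theorem A.10) | $T\varepsilon^{-2}$ |
| Uniform embedding (Woodruff, 2014; PSC, Table 1) | $r\varepsilon^{-2}$ |
| Private aggregation (Hassidim et al., 2020; Cherapanamjeri et al., 2023) | $\sqrt T\varepsilon^{-2}$ |
| Lyu's mechanism on Gaussian rows (Cohen & Stemmer, 2026) | $\sqrt T/\varepsilon+\varepsilon^{-4}$ |
| Theorem 3.1 | $r+\varepsilon^{-2}$ |
| Theorem 3.2 | $\sqrt T/\varepsilon+\varepsilon^{-2}$ |

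At $T=\varepsilon^{-2}$ and unrestricted rank, the best earlier entry is $\varepsilon^{-3}$. At $r=\varepsilon^{-2}$ and $T=\varepsilon^{-6}$, it is $\varepsilon^{-4}$. The optimal scale is $\varepsilon^{-2}$ in both cases.

## 5 Related work

**Adaptive queries to sketches.** Ahmadian et al. (2025) attack linear norm sketches with a nearly quadratic number of queries. The closest work is Cohen & Stemmer (2026), who identify the accuracy-dependent query scale $\varepsilon^2m^2$. They attain it against arbitrary adaptive queries when $m=\widetilde\Omega(\varepsilon^{-4})$, by applying an adaptive data analysis mechanism of Lyu to the rows. We cite Lyu's bound through their account. Theorem 3.2 attains this scale down to $m=\widetilde\Theta(\varepsilon^{-2})$, below which even one residual cannot be estimated. We know of no earlier counterpart to Theorem 3.1.

**Holdout reuse.** Bounding overfitting by the description length of a transcript is an idea from Dwork et al. (2015) and Blum & Hardt (2015). Answering from a hypothesis that changes only after a detected mistake underlies private multiplicative weights (Hardt & Rothblum, 2010), its additive variants (Gupta et al., 2012), and guess-and-check validation (Rogers et al., 2020). Our potential is of perceptron type (Novikoff, 1962). Measuring noisy replies by the information they carry follows Russo & Zou (2016).

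The new step is to learn the difference between two sketches. Its mistake bound is a fraction of the blocks' own exposure, so the construction can be iterated until the exposure vanishes.

**Lower bounds.** Proposition 4.1 uses the correlation between accurate replies and hidden randomness. This is the principle behind interactive fingerprinting (Steinke & Ullman, 2015) and the sketch attacks above.

## 6 Discussion and conclusion

The additive row count implied by the exact least-squares law extends to arbitrary interactive selection, at a logarithmic price. An audit need not be discarded after use, and it need not preserve the entire residual span to accuracy $\varepsilon$.

These results concern rates. The constants are large, no experiments are reported, and the optimal logarithmic factors remain open. Coverage is simultaneous and marginal, whereas a fresh block gives an exact conditional law. The auditor also stores $Jp^2$ numbers in addition to the table, so optimality refers to sketch rows and not to total memory. Finally, the lower bound applies to auditors that observe only the sketched residuals.

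## A Complete Proofs

Work in orthonormal coordinates on $\mathcal L$, so residuals lie in $\mathbb R^r$. For the upper bounds, condition on the selector's private randomness and treat it as deterministic. We repeatedly use $e^\ell\ge7T$.

### A.1 Gaussian estimates for a fixed matrix

Let $B$ have $n$ rows and iid $N(0,1/n)$ entries, and fix a matrix $F\ne0$. Then $X=\|BF\|_F^2/\|F\|_F^2$ is a convex combination of $\chi_n^2/n$ variables. By Jensen's inequality, it obeys their Chernoff bounds:

$$\mathbb P\{X<1-u\}\le e^{-nu^2/4},\qquad \mathbb P\{X>1+u\}\le e^{-nu^2/8}\qquad(0<u\le1). \tag{5}$$

For each link define

$$U_j=\frac{Q_{j-1}+Q_j}{\sqrt2},\qquad V_j=\frac{Q_{j-1}-Q_j}{\sqrt2}.$$

These two matrices are independent, and each has the law of one block. For symmetric $H$, put

$$\Delta_j(H)=\operatorname{tr}(Q_{j-1}HQ_{j-1}^\top)-\operatorname{tr}(Q_jHQ_j^\top)=2\langle U_jH,V_j\rangle_F.$$

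Call $H$ *$j$-regular* if it satisfies all three conditions below.

- **(R1)** $\|Q_0HQ_0^\top\|_F^2\ge\|H\|_F^2/8$.
- **(R2)** $\|U_jH\|_F\le2\|H\|_F$.
- **(R3)** $\Delta_j(H)\le\|U_jH\|_F\sqrt{48N_j\ell/p}$.

**Lemma A.1 (Regularity of a fixed matrix).** *For fixed symmetric $H$, these conditions fail with probabilities at most $2e^{-p/32}$, $e^{-p/8}$, and $e^{-6N_j\ell}$, respectively.*

*Proof.* Split $Q_0$ into halves $B_1,B_2$. Its off-diagonal blocks give

$$\|Q_0HQ_0^\top\|_F^2\ge2\|B_1HB_2^\top\|_F^2.$$

Apply (5) with $n=p/2$ and $u=1/2$, first to $\sqrt2B_1$ and then, conditionally, to $\sqrt2B_2$. Multiplication by each $B_i$ retains a quarter of the squared Frobenius norm, except with probability $e^{-p/32}$. This proves the first bound.

The second bound follows from (5) with $u=1$. For the third, conditional on $U_j$, the variable $\Delta_j(H)$ is $N(0,4\|U_jH\|_F^2/p)$. The threshold in (R3) is $\sqrt{12N_j\ell}$ standard deviations. □

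### A.2 Many updates force an irregular matrix

At every moment $D_j=Q_0H_jQ_0^\top$, where

$$H_j=\sum_{(t,s)}\frac{\theta s}{4c_t}v_tv_t^\top. \tag{6}$$

The sum runs over the link's *record*: the list of rounds $t$ and signs $s$ of its updates so far, with multiplicity. The matrix $H_j$ is used only in the analysis.

**Lemma A.2 (Potential bound).** *Immediately after the $N_j$-th update of link $j$, the matrix $H_j$ is not $j$-regular.*

*Proof.* Define

$$\Psi_j(H)=\Delta_j(H)-\tfrac12\|Q_0HQ_0^\top\|_F^2.$$

Initially $\Psi_j(H_j)=0$. Expanding the square shows that an update increases it by

$$\frac{\theta|e_j|}{4c_t}-\frac{\theta^2\|z\|^4}{32c_t^2}>\frac{\theta^2}{4}-\frac{\theta^2}{8}=\frac{800\ell}{p}.$$

After $N_j$ updates it therefore exceeds $800N_j\ell/p$. On the other hand, a $j$-regular matrix with $y=\|H\|_F$ satisfies

$$\Psi_j(H)\le y\sqrt{192N_j\ell/p}-y^2/16\le768N_j\ell/p.\qquad\square$$

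### A.3 Replaying the interaction without a block

Call each of the following events a *fault*.

- **(F1)** A round begins with $\|Q_0v_t\|^2\notin[R_t/2,2R_t]$.
- **(F2)** Some link $j$ makes its $N_j$-th update.
- **(F3)** Step 3 produces $|\widehat R_t-R_t|>\gamma R_t$.

We bound the probability that each type occurs first. Up to and including the first fault, the record of link $j$ has length at most $N_j$. There are at most $(2T+1)^{N_j}\le e^{N_j\ell}$ such records.

**Lemma A.3 (Replay).** *The following statements hold in the setting of either theorem.*

*(a) For each $j\ge2$, there is a random family $\mathcal H_j$ of at most $e^{3.5N_j\ell}$ symmetric matrices, independent of $(Q_{j-1},Q_j)$. If the first fault is (F2) at link $j$, this family contains $H_j$ at that moment.*

*(b) The first fault is (F3) with probability at most $2Te^{-\ell}$.*

*Proof.* (a) Condition on all blocks other than $Q_{j-1},Q_j$, and on the reply noise if there is any. Since $j\ge2$, this fixes $Q_0$. The two remaining blocks are consulted only by links $j-1$, $j$, and, if it exists, $j+1$.

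Choose candidate records for these links, each within its length bound. Run the interaction with these links following their records and all other links following the algorithm. Ignore any prescribed update in a round with $z=0$. Replies and matrix increments use only $Q_0$, so this replay never consults $Q_{j-1}$ or $Q_j$. It determines a matrix through (6).

Let $\mathcal H_j$ collect these matrices over all candidate records. Its size is at most

$$\exp\{(2N_j+N_j+N_j/2)\ell\}.$$

If the candidates are the true records at the first fault, induction on the round shows that the replay reproduces every residual submitted up to that fault. It therefore reproduces $H_j$.

(b) Replay the interaction with link $J$ forbidden to update. The resulting residuals $v_1^0,\dots,v_T^0$ are independent of $Q_J$.

Suppose the first fault is (F3), in round $t$. Since $N_J=1$, link $J$ has not updated, so $v_t=v_t^0$. Since (F1) has not occurred, $c_t\le2R_t$. Equation (2) now gives

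$$\big|\|Q_Jv_t^0\|^2-\|v_t^0\|^2\big|>J\theta\|v_t^0\|^2\ge\sqrt{8\ell/p}\,\|v_t^0\|^2.$$

By (5), this has probability at most $2e^{-\ell}$ for each $t$. □

### A.4 Bounded rank

*Proof of Theorem 3.1.* The singular values of a $p\times r$ matrix with iid $N(0,1/p)$ entries lie within $1\pm(\sqrt{r/p}+u)$, except with probability $2e^{-pu^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Apply this with $u=1/8$ to $Q_0,U_1,\dots,U_J$.

The assumption $\gamma\le1/2$ gives $p\ge480^2J^2\ell$. Hence all these singular values lie in $[3/4,5/4]$, except with probability

$$2(J+1)e^{-p/128}\le e^{-\ell}.$$

On that event, (F1) is impossible, and (R1) and (R2) hold for every symmetric $H$ and every link.

**The first link.** Let $\Pi$ project onto the column space of $U_1$. For every symmetric $H$,

$$\Delta_1(H)\le2\|U_1H\|_F\|\Pi V_1\|_F,\qquad p\|\Pi V_1\|_F^2\sim\chi^2_{r^2}.$$

Since $N_1\ge r^2$,

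$$\mathbb P\{\chi^2_{r^2}>12N_1\ell\}\le2^{r^2/2}e^{-3N_1\ell}\le e^{-\ell}.$$

Outside this event, (R3) holds at link 1 for every $H$.

**The later links.** By Lemmas A.1 and A.3(a), the probability that (R3) fails for some $j\ge2$ and some $H\in\mathcal H_j$ is at most

$$\sum_{j=2}^Je^{-2.5N_j\ell}\le e^{-\ell}.$$

Outside these three exceptional events, Lemma A.2 excludes (F2) as the first fault. Adding Lemma A.3(b), a fault occurs with probability at most $(2T+3)e^{-\ell}\le\delta$.

For (3), take $J=1+\lceil2\log_2r\rceil$. Let $p$ be the least even integer at least $\max\{64r,240^2J^2\ell/\varepsilon^2\}$, so that $\gamma\le\varepsilon$. □

### A.5 Unrestricted rank

*Proof of Theorem 3.2.* From the round of the first fault onward, replace the replies by $R_te^{\sigma\xi_t}$. This does not alter the first fault or anything before it. In the modified interaction,

$$A_t=R_te^{\sigma Y_t},\qquad Y_t=\xi_t+\mu_t.$$

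Here $\mu_t=\sigma^{-1}\log(\widehat R_t/R_t)$ if $R_t>0$ and no fault has occurred through round $t$. Otherwise $\mu_t=0$.

The shift $\mu_t$ is a function of $(Q,Y_1,\dots,Y_{t-1})$, and $|\mu_t|\le2\gamma/\sigma$. Because the selector sees only replies, the residual sequence is a function of $Y=(Y_1,\dots,Y_T)$ alone.

**Change of measure.** Under a reference law $\mathbb P_0$, let $Y$ be standard Gaussian and independent of $Q$. The density of the modified law of $(Q,Y)$ with respect to $\mathbb P_0$ is

$$Z=\exp\Big\{\sum_t(\mu_tY_t-\mu_t^2/2)\Big\}.$$

The variable $\exp\{\sum_t(2\mu_tY_t-2\mu_t^2)\}$ has $\mathbb P_0$-mean one. Also,

$$\sum_t\mu_t^2\le4T\gamma^2/\sigma^2=2N_1\ell.$$

Therefore $\mathbb E_0Z^2\le e^{2N_1\ell}$. By Cauchy–Schwarz, every event $E$ determined by $(Q,Y)$ satisfies

$$\mathbb P(E)\le e^{N_1\ell}\,\mathbb P_0(E)^{1/2}. \tag{7}$$

**The first block and the first link.** Let $\mathcal H(Y)$ consist of all sums of at most $N_1$ terms of the form

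$$\pm\frac{\theta}{4c}v_tv_t^\top,$$

where $v_t\ne0$ and $c$ is one of the three powers of two in $(R_t/4,2R_t]$. Its size is at most $(6T+1)^{N_1}\le e^{N_1\ell}$. If the first fault is (F2) at any link $j$, then $H_j\in\mathcal H(Y)$.

Let $E$ be the event that some $v_t$ satisfies the condition in (F1), or that some matrix in $\mathcal H(Y)$ is not 1-regular. Under $\mathbb P_0$, these vectors and matrices are independent of $Q$. Using (5), Lemma A.1, and $p\ge192N_1\ell$,

$$\mathbb P_0(E)\le2Te^{-p/16}+e^{N_1\ell}\big(2e^{-p/32}+e^{-p/8}+e^{-6N_1\ell}\big)\le5e^{-5N_1\ell}.$$

Equation (7) gives $\mathbb P(E)\le\sqrt5\,e^{-1.5N_1\ell}\le e^{-\ell}$.

Outside $E$, the first fault is not (F1). By Lemma A.2, it is not (F2) at link 1 either. If it is (F2) at a later link $j$, then $H_j$ satisfies (R1), so it must violate (R2) or (R3).

**The later links.** By Lemmas A.1 and A.3(a), the probability that (R2) or (R3) fails for some $j\ge2$ and some $H\in\mathcal H_j$ is at most

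$$\sum_{j=2}^Je^{3.5N_j\ell}\big(e^{-p/8}+e^{-6N_j\ell}\big)\le2\sum_{n\ge1}e^{-2.5n\ell}\le e^{-\ell}.$$

With Lemma A.3(b), the probability of any fault is at most $(2T+2)e^{-\ell}$.

**Accuracy of the replies.** We have $\max_t|\xi_t|\le\sqrt{2\ell}$ except with probability $2Te^{-\ell}$. The total exceptional probability is at most $(4T+2)e^{-\ell}\le\delta$. On the remaining event, the modified and actual interactions agree, and for $R_t>0$,

$$|\log(A_t/R_t)|\le2\gamma+\sigma\sqrt{2\ell}=w.$$

If $R_t=0$, then $A_t=0$.

**Choice of parameters.** For a large absolute constant $C$, let $p$ be the least even integer at least $C\ell(L^2\varepsilon^{-2}+L\sqrt T/\varepsilon)$, and take

$$J=\min\{L,\lfloor\log_2(p/(96\ell))\rfloor\}.$$

The hypotheses of the theorem hold. If $J=L$, then $w\le4\gamma$. Otherwise $2^J>p/(192\ell)$. In both cases,

$$w=O\big(L\sqrt{\ell/p}+L\ell\sqrt T/p\big),$$

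which is at most $\varepsilon/2$ for large $C$. This implies (1) and (4). □

### A.6 The lower bound

*Proof of Proposition 4.1.* Proposition A.7 of PSC and its proof show that, for $\varepsilon,\delta\le1/8$, estimating one squared norm from $Qv$ to relative error $\varepsilon$ with confidence $1-\delta$ requires $m\ge\log(1/(4\delta))/(4\varepsilon^2)$. In our range this gives

$$m\ge1/(3\varepsilon^2).$$

Fix a large absolute constant $C_0$. If $r<C_0m$, the proposition follows. Assume instead that $r\ge C_0m$. We show that $m\ge\sqrt T/(480\varepsilon)$.

Put $b=60\varepsilon\le1/4$, and let $u_1$ be a fixed unit vector. The selector draws independent $\zeta_t\sim N(0,1)$ and $x_t\sim N(0,I_r)$, and sets

$$v_t=(1+b\zeta_t)u_t+\frac{x_t}{\sqrt r},\qquad f_t=\operatorname{sign}(A_t-1-\|u_t\|^2),\qquad u_{t+1}=u_t-\frac{f_tx_t}{\sqrt{rT}},$$

with $\operatorname{sign}(0)=1$.

**The total correlation is bounded.** Let $\Pi$ project onto the row space of $Q$. Condition on $Q$, the auditor's randomness, and all earlier rounds. Then $f_t$ is a function of $\Pi v_t$. The centered Gaussian variable

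$$\zeta_t-b\sqrt r\,\langle x_t,\Pi u_t\rangle$$

is uncorrelated with $\Pi v_t$, and hence independent of it. Thus

$$\mathbb E[f_t\zeta_t]=b\sqrt r\,\mathbb E[f_t\langle x_t,\Pi u_t\rangle].$$

For $\Phi_t=r\|\Pi u_t\|^2$, we have $\mathbb E\Phi_1=m$ and

$$\mathbb E\Phi_{t+1}=\mathbb E\Phi_t-\frac{2}{b\sqrt T}\mathbb E[f_t\zeta_t]+\frac mT.$$

Since $\Phi_{T+1}\ge0$,

$$\sum_{t=1}^T\mathbb E[f_t\zeta_t]\le bm\sqrt T. \tag{8}$$

**Accuracy forces correlation in every round.** Under the same conditioning, $(I-\Pi)x_t$ is independent of $f_t$. Given $Q$, the vectors $f_t(I-\Pi)x_t$ are therefore independent $N(0,I-\Pi)$ vectors. It follows that $\langle u_t,(I-\Pi)u_1\rangle$ is conditionally Gaussian, with mean $1-\|\Pi u_1\|^2$ and variance at most $1/r$. This inner product is at most $\|u_t\|$, so Markov's inequality gives

$$\mathbb P\{\|u_t\|<1/2\}\le2(m/r+r^{-1/2}).$$

Next, expand

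$$\frac{R_t}{1+\|u_t\|^2}=1+\frac{\|u_t\|^2}{1+\|u_t\|^2}\,b\zeta_t(2+b\zeta_t)+\rho_t, \tag{9}$$

where

$$\rho_t=\frac{2(1+b\zeta_t)\langle u_t,x_t\rangle/\sqrt r+\|x_t\|^2/r-1}{1+\|u_t\|^2}.$$

Direct calculation gives $\mathbb E\rho_t^2\le4/r$. Hence $\mathbb P\{|\rho_t|>\varepsilon\}\le4/(r\varepsilon^2)\le12/C_0$.

For large $C_0$, outside an event of probability $0.09$, the reply is accurate, $\|u_t\|\ge1/2$, and $|\rho_t|\le\varepsilon$. If also $1/4\le|\zeta_t|\le4$, the middle term in (9) has the sign of $\zeta_t$ and magnitude at least $b/20=3\varepsilon$. Because $(1+2\varepsilon)(1-\varepsilon)>1>(1-2\varepsilon)(1+\varepsilon)$, we then have $f_t=\operatorname{sign}(\zeta_t)$.

Finally, $\mathbb E[|\zeta_t|;\,|\zeta_t|\notin[1/4,4]]\le0.025$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E[f_t\zeta_t]\ge\sqrt{2/\pi}-2\big(0.025+\sqrt{0.09}\big)>\tfrac18.$$

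Substitution in (8) yields $m\ge\sqrt T/(8b)=\sqrt T/(480\varepsilon)$. □
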